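# Reversible Gromov-Monge Maps Across Dimensions: Existence, Sharp Threshold, and Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Reversible Gromov-Monge (RGM) sampler of Hur, Guo and Liang seeks a pair of mutually inverse maps of least distortion between two distributions on different spaces. Its optimal value equals the Gromov-Wasserstein distance, but an optimal pair need not exist. We show that existence is governed by the roughness of the costs. For the metric $\sum_i|x_i-x_i'|^\alpha$ with $\alpha<1$, every optimal coupling from a density to an arbitrary metric measure space is a map. With such costs on both sides, every optimal coupling between densities on $\mathbb R^p$ and $\mathbb R^q$ is an almost everywhere bijection, for all $p$ and $q$. The threshold $\alpha=1$ for the existence of optimal maps is sharp. More generally, we characterize by a spectral condition the translation-invariant costs of negative type that always admit optimal maps; the Gaussian kernel is not among them. We also prove a fractional smoothness estimate, uniform in the target distribution, for optimal maps from a cube to Euclidean space. Finally, near-minimizers of the penalized RGM objective approach optimal pairs.

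## 1 Introduction

A transform sampler draws from a target $\nu$ by applying a map $F$ to draws from a simple distribution $\mu$. Many maps satisfy $F_\#\mu=\nu$, so a selection principle is needed. For two densities on the same Euclidean space, Brenier's theorem [3] supplies one: the coupling of least quadratic cost is an invertible map.

In generative modeling, the latent space $\mathcal X$ usually has lower dimension than the data space $\mathcal Y$. For this setting, Hur, Guo and Liang [9] equip the spaces with costs $c_{\mathcal X},c_{\mathcal Y}$ and select a forward map $F$ and a backward map $B$ through

$$
\mathrm{RGM}(\mu,\nu)^2=\inf_{(\mathrm{Id},F)_\#\mu=(B,\mathrm{Id})_\#\nu}\ \int\big(c_{\mathcal X}(x,B(y))-c_{\mathcal Y}(F(x),y)\big)^2\,d\mu(x)\,d\nu(y). \tag{1}
$$

They prove that RGM equals the Gromov-Wasserstein (GW) distance for bounded costs and non-atomic measures. The sampler, however, is the minimizer of (1), and equality of values does not produce one. A minimizing sequence may oscillate ever faster and converge only to a randomized coupling. Minimizers are exhibited in [9] for isomorphic spaces, a situation arranged there by building the costs from $\mu$ and $\nu$. This leaves the following question.

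> *Which costs, fixed before $\mu$ and $\nu$ are known, guarantee that an optimal reversible sampler exists?*

One might expect that no natural cost does, since an optimal coupling between densities on $\mathbb R^2$ and $\mathbb R^{784}$ would have to be a bijection. We show that elementary costs force exactly this. They are built from

$$
d_\alpha(x,x')=\sum_{i}|x_i-x_i'|^\alpha,\qquad 0<\alpha<1 .
$$

The function $d_\alpha$ is a metric used for high-dimensional data [1], and $e^{-d_\alpha}$ is the power exponential kernel of computer experiments [16].

The mechanism is a separation of phases. Suppose that a coupling sends the same latent points to two distinct regions of $\mathcal Y$. Sort these two destinations into alternating stripes of width $\tau$. Because the cost has a cusp, the quadratic part of the objective improves by order $\tau^{1+\alpha}$. We prove that the linear part deteriorates by only $o(\tau^{1+\alpha})$. A randomized coupling is therefore never optimal.

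**Main contributions.**

- With a latent cost built from $d_\alpha$, every local minimizer of the GW objective is a map, for an arbitrary target. With such costs on both sides, (1) is attained between any two dimensions, including for data on submanifolds (Theorem 1 and Corollary 1).
- We give a necessary and sufficient spectral condition for a translation-invariant cost of negative type to admit optimal maps to all targets of negative type. It shows that $\alpha<1$ is sharp, and that (1) can be unattained for the radial basis function (RBF) kernel used in [9] (Theorem 2 and Corollary 2).
- For a uniform latent distribution and the squared Euclidean target cost, optimal maps have a polynomial modulus of continuity in $L^1$, uniformly over all targets in a ball (Theorem 3).
- For rough costs, a nearly optimal value of the penalized objective forces the maps themselves to be nearly optimal (Theorem 4).

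**Organization.** Section 2 fixes notation. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the supplementary material.

### 1.1 Related Literature

The GW distance is due to Mémoli [12]. Sturm [19, Challenge 3.6] asked for classes of spaces on which it is realized by a map, and treated rotationally invariant densities with squared Euclidean costs; see also [13, Problem 2.17]. For non-atomic measures, restricting to maps does not change the optimal value [9, 13].

Most results on attainment concern polynomial costs. Following Vayer [20], Dumont, Lacombe and Vialard [6] considered a density on $\mathbb R^p$ and a measure on $\mathbb R^q$ with $p\ge q$. They obtained an optimal map for inner products, and an optimal coupling carried by two graphs for squared distances. For squared distances, Huang, Sun and Yang [8] recently showed that every optimal coupling is a map when $p>q$, and gave a counterexample for $p=q=1$. Semi-discrete problems are treated in [15], and finite uniform spaces in [13, 20]. None of these results produces a map that raises dimension, which is the direction a sampler needs.

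Several ingredients below have precedents. Linearizing GW at an optimizer is the starting point of [6, 20]. Concavity of the objective for costs of negative type is well known and is exploited algorithmically in [7]. Burton [5] used strict convexity to exclude mixtures in scalar rearrangement problems. Murray and Pickarski [14] obtained deterministic embeddings when the target distribution is free. Our negative result uses Loeper's comparison of the $H^{-1}$ and Wasserstein distances [10], and the regularity proof uses Burkholder's square function inequality [4].

## 2 Background

We write $\|\cdot\|$ for Euclidean and Hilbert norms, $|E|$ for Lebesgue measure, and $\mathbb B(\xi,r)$ for an open ball. The Fourier transform is $\hat f(\xi)=\int e^{-i\xi\cdot u}f(u)\,du$, and

$$
\Delta_vf(u)=f(u+v)-2f(u)+f(u-v).
$$

Positive constants $c,C$ may change from line to line.

### 2.1 Gromov-Wasserstein and Gromov-Monge Problems

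Let $(\mathcal X,\mu)$ and $(\mathcal Y,\nu)$ be Polish probability spaces. **Throughout**, each cost is continuous and symmetric, and satisfies $|c(z,z')|\le b(z)+b(z')$ for a continuous, square-integrable $b$. Bounded costs qualify, as do metrics with finite second moment. On the set $\Pi(\mu,\nu)$ of couplings, define

$$
Q(\gamma)=\iint\big(c_{\mathcal X}(x,x')-c_{\mathcal Y}(y,y')\big)^2\,d\gamma(x,y)\,d\gamma(x',y'),\qquad \mathrm{GW}(\mu,\nu)^2=\min Q .
$$

The minimum exists because $\Pi(\mu,\nu)$ is weakly compact and $Q$ is continuous on it, by uniform integrability. Local minimizers always refer to the weak topology.

A coupling is *Monge* if it equals $(\mathrm{Id},F)_\#\mu$ for some $F$, and *reversible* if it also equals $(B,\mathrm{Id})_\#\nu$ for some $B$. In the latter case $B\circ F$ and $F\circ B$ are the identity almost everywhere, and $Q$ equals the integral in (1).

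We use Kantorovich duality in the following form [17, Chapter 1]. Let $V$ be continuous on a product of compact metric spaces, and suppose that a measure maximizes $\int V$ among those with its marginals. Then there is a continuous $g$ such that, with $f(x)=\max_y\{V(x,y)-g(y)\}$, the *slack* $s=f+g-V\ge0$ vanishes almost everywhere for that measure.

### 2.2 Costs of Negative Type

A *stationary cost* on $\mathbb R^p$ has the form $\psi(x-x')$, where $\psi(x)>0$ for $x\neq0$ and

$$
\psi(x)=x^\top Ax+\int(1-\cos\xi\cdot x)\,d\sigma(\xi). \tag{2}
$$

Here $A$ is positive semidefinite, and the *spectral measure* $\sigma$ is a symmetric measure on $\mathbb R^p\setminus\{0\}$ with $\int\min(1,\|\xi\|^2)\,d\sigma<\infty$. By the Lévy-Khintchine formula [2], every continuous translation-invariant cost of negative type that vanishes on the diagonal has a unique representation (2). A stationary positive definite kernel $k$ corresponds to $\psi=k(0)-k$. For $0<\alpha<2$,

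$$
|t|^\alpha=c_\alpha\int_{\mathbb R}(1-\cos\omega t)\,|\omega|^{-1-\alpha}\,d\omega,\qquad c_\alpha>0 . \tag{3}
$$

A *target of negative type* is a compact metric probability space with cost $c_{\mathcal Y}(y,y')=\|\Phi(y)-\Phi(y')\|^2$, where $\Phi$ is a continuous injection into a Hilbert space. Stationary costs restricted to compact sets are examples.

## 3 Summary of Results

### 3.1 Existence of Optimal Reversible Maps

To include data on submanifolds, we allow more than densities.

**Definition 1.** Let $\Omega\subset\mathbb R^k$ be an open axis-parallel cube, with $k\ge1$. A *patch* is a $C^2$ map $\varphi:\overline\Omega\to\mathbb R^p$ such that some coordinate of $\varphi(u)$ equals $u_1$, and each $\partial_1\varphi_i$ vanishes either everywhere or nowhere. A probability measure on $\mathbb R^p$ is *regular* if it is a countable sum of measures $\varphi_\#(\rho\,du)$, with $\varphi$ a patch and $0\le\rho\in L^1(\Omega)$.

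Every measure with a density is regular. So is every measure with a density on a real-analytic submanifold of positive dimension, and every countable mixture of these. Indeed, almost every point of such a submanifold is noncritical for each coordinate that is not locally constant. At such a point, choose a tangent vector that annihilates none of these coordinates. Then choose a chart in which $u_1$ is one of them and $\partial_1$ is parallel to this vector at the point.

**Theorem 1.** *Let $\mu$ be regular on $\mathbb R^p$, and let $c_{\mathcal X}=h(d_\alpha)$, where $0<\alpha<1$ and $h\in C^2([0,\infty))$ has bounded first and second derivatives. Let $(\mathcal Y,\nu)$ be any Polish probability space whose cost satisfies*

$$
h'(0)\,\big(2c_{\mathcal Y}(y,y')-c_{\mathcal Y}(y,y)-c_{\mathcal Y}(y',y')\big)>0\qquad\text{for all }y\ne y'. \tag{4}
$$

*Then every local minimizer of $Q$ is Monge.*

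**Remark.** For $h(r)=r$, condition (4) holds for every metric on $\mathcal Y$. For $h(r)=e^{-r}$, it holds for every positive definite kernel with an injective feature map. The target may have atoms or infinite dimension, and $\mu$ may be a one-dimensional Gaussian.

Applying Theorem 1 in both directions gives reversibility.

**Corollary 1.** *Let $\mu$ and $\nu$ be regular on $\mathbb R^p$ and $\mathbb R^q$, with $p,q\geq1$ arbitrary. Let $c_{\mathcal X}=h_1(d_\alpha)$ and $c_{\mathcal Y}=h_2(d_\beta)$, where $\alpha,\beta\in(0,1)$. Suppose that $h_1,h_2$ are strictly monotone and $C^2$, with bounded first and second derivatives, and that $h_1'(0)h_2'(0)>0$. Then every optimal coupling is reversible. In particular, the infimum in (1) is attained and equals $\mathrm{GW}(\mu,\nu)^2$.*

### 3.2 Characterization of Admissible Costs

The next result identifies exactly how much roughness is needed.

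**Theorem 2.** *For a stationary cost $c_{\mathcal X}$ on $\mathbb R^p$ with spectral measure $\sigma$, the following are equivalent.*

*(a) The spectral measure satisfies*

$$
\sup_{\xi\in\mathbb R^p}\int_{\mathbb B(\xi,1)}\|\zeta\|^2\,d\sigma(\zeta)=\infty .
$$

*(b) For every $\mu$ with a bounded, compactly supported density and every target of negative type, all optimal couplings are Monge.*

*(c) For every such $\mu$ and every such target, some optimal coupling is Monge.*

When (a) fails, the counterexample consists of a ball and two nearby copies of it. It adapts to the case where both spaces carry the same standard cost.

**Corollary 2.** *Let $1\le\alpha\le2$, and let both costs be $d_\alpha$, or both be $e^{-d_\alpha}$. For every $p$, there are a ball $X\subset\mathbb R^p$ and $\epsilon>0$ such that no optimal coupling from the uniform measure on $X$ to the uniform measure on $X\times\{0,\epsilon\}\subset\mathbb R^{p+1}$ is Monge. Both measures are regular, and (1) is not attained.*

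**Remark.** The case $e^{-d_2}$ is the RBF kernel. In fact, no rotation-invariant stationary cost satisfies (a) when $p\ge3$. For $\|\xi\|\ge2$, the ball $\mathbb B(\xi,1)$ has at least $c\|\xi\|^{p-1}$ disjoint rotated copies, so its spectral measure is at most $C\|\xi\|^{1-p}$.

### 3.3 Regularity of Optimal Maps

A map that raises dimension cannot be Lipschitz. Optimal maps nevertheless have a positive order of smoothness.

**Theorem 3.** *Let $\mu$ be uniform on $X=[0,1]^p$, with $c_{\mathcal X}=d_\alpha$ and $0<\alpha<1$. Let $\nu$ be any probability measure on the closed unit ball of $\mathbb R^q$, with $c_{\mathcal Y}(y,y')=\|y-y'\|^2$. There are $\kappa,C>0$, depending only on $\alpha$ and $q$, such that every optimal map $F$ satisfies*

$$
\int_{X\cap(X-\tau e_i)}\|F(x+\tau e_i)-F(x)\|\,dx\le C\tau^\kappa\qquad(1\le i\le p,\ 0<\tau<1).
$$

**Remark.** It follows that $F$ is within $Cp\,\tau^\kappa$ in $L^1$ of its average over a grid of mesh $\tau$. The exponent must depend on $q$. Indeed, a bounded density on $\mathbb R^q$ cannot be approximated by $\tau^{-p}$ atoms to Wasserstein accuracy better than $c\,\tau^{p/q}$.

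### 3.4 Convergence of the RGM Sampler

In practice, the constraint in (1) is replaced by penalties based on the maximum mean discrepancy (MMD). Using Gaussian kernels for the MMD, the objective of [9] is

$$
\begin{aligned}
C_\lambda(F,B)={}&\int\big(c_{\mathcal X}(x,B(y))-c_{\mathcal Y}(F(x),y)\big)^2d\mu\,d\nu+\lambda\,\mathrm{MMD}^2\big((\mathrm{Id},F)_\#\mu,(B,\mathrm{Id})_\#\nu\big)\\
&+\lambda\,\mathrm{MMD}^2(F_\#\mu,\nu)+\lambda\,\mathrm{MMD}^2(\mu,B_\#\nu).
\end{aligned}
$$

**Theorem 4.** *(i) In the setting of Corollary 1, suppose that $h_1,h_2$ are bounded. For every $\epsilon>0$ there is $\delta>0$ with the following property. If $\lambda\ge1/\delta$ and $C_\lambda(F,B)\le\mathrm{GW}(\mu,\nu)^2+\delta$, then some minimizer $(F^\star,B^\star)$ of (1) satisfies*

$$
\int\min(1,\|F-F^\star\|)\,d\mu+\int\min(1,\|B-B^\star\|)\,d\nu\le\epsilon .
$$

*(ii) In the RBF example of Corollary 2, suppose that $\lambda_n\to\infty$ and $C_{\lambda_n}(F_n,B_n)\le\mathrm{GW}(\mu,\nu)^2+o(1)$. Then no subsequence of $(F_n)$ converges in probability.*

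**Remark.** The statistical theorem of [9] bounds the excess value of $C_\lambda$ at the empirical minimizer over a function class. Part (i) converts this into a guarantee for the estimated maps. An optimal pair has $C_\lambda=\mathrm{GW}^2$, and $C_\lambda$ is continuous under convergence in probability. It therefore suffices to take $\lambda$ large, then a class that approximates an optimal pair, and then enough samples.

## 4 Discussions

**Inductive bias.** The choice of cost decides whether the distortion criterion selects a map at all. A cusp of order $\alpha<1$ does so without any knowledge of the target. It also makes the constraint in (1) automatic at an optimum. By Theorem 2, a stationary cost can offer such a guarantee in dimension at least three only by giving up rotation invariance.

**Optimization.** Theorem 1 covers local minimizers, so rough costs also exclude randomized local optima in the space of couplings. The problem remains nonconvex, and we make no claim about the complexity of finding a global optimum.

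**Limitations.** Optimal pairs need not be unique, since symmetries act on them. Theorem 4 gives no rate. The exponent in Theorem 3 is not explicit, and its proof uses the finite rank of the target cost. Regularity of both maps in Corollary 1 remains open.

---

# SUPPLEMENTARY MATERIAL

- Section A develops the exchange argument common to Theorems 1 and 2.
- Section B proves Theorem 1.
- Section C proves Theorem 2 and Corollary 2.
- Section D proves Theorem 3.
- Section E proves Theorem 4.

## A The Exchange Argument

For a signed measure $\eta$ on $\mathcal X\times\mathcal Y$, put

$$
J(\eta)=\iint c_{\mathcal X}(x,x')\,c_{\mathcal Y}(y,y')\,d\eta(x,y)\,d\eta(x',y').
$$

On $\Pi(\mu,\nu)$ we have $Q=\text{const}-2J$. Minimizers are therefore unchanged if a cost is shifted by a constant or multiplied by a positive constant, or if both costs change sign.

Let $\gamma$ be a local minimizer, and define the continuous function

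$$
V(x,y)=\int c_{\mathcal X}(x,x')\,c_{\mathcal Y}(y,y')\,d\gamma(x',y').
$$

If $\gamma+\eta\in\Pi(\mu,\nu)$, then $J(\gamma+t\eta)=J(\gamma)+2t\int V\,d\eta+t^2J(\eta)$. Hence

$$
\int V\,d\eta\le0,\qquad J(\eta)\le-2\int V\,d\eta . \tag{5}
$$

The first inequality holds for all such $\eta$. The second holds when $\gamma+\eta$ is close enough to $\gamma$, and always when $\gamma$ is optimal.

### A.1 Two Branches

**Lemma 1.** *Suppose that $\mu$ is regular and $\gamma$ is not Monge. There are a patch $\varphi$ from the representation of $\mu$ and points $y_0\ne y_1$ with the following property. For any neighborhoods $\mathcal U_i$ of $y_i$, there are $a>0$, compact sets $K_i\subset\mathcal U_i$ and $E\subset\Omega$, and probability kernels $P_i$ from $E$ to $K_i$, such that*

$$
\tilde\gamma=a\,1_E(u)\,du\,\big(P_0(u,dy)+P_1(u,dy)\big)\quad\text{satisfies}\quad(\varphi,\mathrm{Id})_\#\tilde\gamma\le\gamma .
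$$

*Moreover, $E$ can be taken inside an axis-parallel cube of arbitrarily small side $\ell$, with $|E|\ge\ell^k/2$.*

*Proof.* Disintegrate $\gamma=\mu(dx)\gamma_x(dy)$. For some summand $\varphi_\#(\rho\,du)$ of $\mu$, the measure $\int\gamma_{\varphi(u)}\otimes\gamma_{\varphi(u)}\,\rho(u)\,du$ is not concentrated on the diagonal. Choose $(y_0,y_1)$ off the diagonal in its support.

We may assume that the neighborhoods are disjoint. By inner regularity, this measure charges $K_0\times K_1$ for some compact $K_i\subset\mathcal U_i$. For some $a>0$, the inequalities $\rho(u)\gamma_{\varphi(u)}(K_i)\ge a$, $i=0,1$, then hold on a compact set $E$ of positive measure. Let $P_i(u,\cdot)$ be $\gamma_{\varphi(u)}$ conditioned on $K_i$. Finally, intersect $E$ with a small closed cube about a density point. ∎

Put $K=K_0\cup K_1$. We suppress $\varphi$ from the notation, writing $V(u,y)$ and $c_{\mathcal X}(u,u')$. For $v\in\mathbb R^k$ and measurable $0\le\theta\le1_{E\cap(E-v)}$, define

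$$
Z_u=P_0(u,\cdot)-P_1(u+v,\cdot),\qquad \eta_{v,\theta}=a\int\theta(u)\,(\delta_{u+v}-\delta_u)\otimes Z_u\,du .
$$

This perturbation moves branch $0$ from $u$ to $u+v$, and branch $1$ from $u+v$ to $u$. Its marginals vanish, and the removed mass is dominated by $\tilde\gamma$. Thus $\gamma+\eta_{v,\theta}$ is a coupling, and it tends to $\gamma$ as $v\to0$, uniformly in $\theta$. Moreover,

$$
J(\eta_{v,\theta})=a^2\iint\theta(u)\theta(u')\,\square_vc_{\mathcal X}(u,u')\,R(u,u')\,du\,du', \tag{6}
$$

where $R(u,u')=\iint c_{\mathcal Y}\,dZ_u\,dZ_{u'}$ and

$$
\square_vH(u,u')=H(u+v,u'+v)-H(u+v,u')-H(u,u'+v)+H(u,u').
$$

### A.2 The Linear Loss Is Negligible

Fix an open cube $D\supset E$ with $\overline D\subset\Omega$, and define

$$
e_{v,\delta}(u)=\sup\big\{|\Delta_vV(\cdot,y)(u)-\Delta_vV(\cdot,\tilde y)(u)|:\ y,\tilde y\in K,\ \operatorname{dist}(y,\tilde y)\le\delta\big\}.
$$

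**Lemma 2.** *Let $v_n\to0$ and $N_n>0$ satisfy*

$$
\|v_n\|^2=o(N_n),\qquad \lim_{\delta\to0}\limsup_{n\to\infty}\frac1{N_n}\int_De_{v_n,\delta}=0 . \tag{7}
$$

*Then there are sets $E_n\subset E\cap(E-v_n)$ with $|E\setminus E_n|\to0$ such that $J(\eta_{v_n,\theta})\le o(N_n)$, uniformly over $0\le\theta\le1_{E_n}$.*

*Proof.* By (5), $\tilde\gamma$ maximizes $\int V$ among measures on $E\times K$ with its marginals. Take $f,g,s$ from duality. The formula $f(u)=\max_{y\in K}\{V(u,y)-g(y)\}$ defines $f$ and $s\ge0$ for all $u\in\Omega$. Put $P=P_0+P_1$ and

$$
G_n(u)=\int\big[s(u+v_n,y)+s(u-v_n,y)\big]\,P(u,dy),\qquad u\in E .
$$

We claim that $G_n/N_n\to0$ in measure on $E$.

Fix $\delta>0$. Partition $K$ into finitely many Borel sets $L_j$ of diameter at most $\delta$, and pick $\bar y_j\in L_j$. Define

$$
f_j(u)=\max_{y\in\overline{L_j}}\{V(u,y)-g(y)\},\qquad s_j=f_j+g-V,\qquad w_{j,n}=\Delta_{v_n}\big[f_j-V(\cdot,\bar y_j)\big]+e_{v_n,\delta}.
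$$

Then $s_j\ge0$ on $\Omega\times\overline{L_j}$. Whenever $u\in D$, $y\in\overline{L_j}$ and $s_j(u,y)=0$,

$$
0\le s_j(u+v_n,y)+s_j(u-v_n,y)=\Delta_{v_n}\big[f_j-V(\cdot,y)\big](u)\le w_{j,n}(u). \tag{8}
$$

Every $u$ admits such a $y$. Therefore $w_{j,n}\ge0$ on all of $D$.

Let $T_j=\{u\in E:f_j(u)=f(u)\}$. If $y\in L_j$ and $s(u,y)=0$ with $u\in E$, then $u\in T_j$ and $s_j(u,y)=0$. Discard all $u$ such that, for some $j$, we have $u\in T_j$ but one of $u\pm v_n$ lies outside $T_j$. By continuity of translation in $L^1$, the discarded set has measure $o(1)$. At the remaining points we may replace $s$ by $s_j$ in the definition of $G_n$. By (8), almost all of them satisfy

$$
G_n(u)\le\sum_jP(u,L_j)\,w_{j,n}(u).
$$

We have $\sum_jP(u,L_j)=2$. By Lusin's theorem and smoothing, there are nonnegative $\chi_j\in C_c^\infty(D)$, independent of $n$, such that $\sum_j\chi_j\le3$ and $P(u,L_j)\le\chi_j(u)$ for all $j$ outside a subset of $E$ of measure at most $\delta$. Discard that subset as well. Since $w_{j,n}\ge0$, the integral of $G_n$ over the rest of $E$ is at most

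$$
\sum_j\int\chi_jw_{j,n}\le\sum_j\int\big(f_j-V(\cdot,\bar y_j)\big)\,\Delta_{v_n}\chi_j+3\int_De_{v_n,\delta}\le C_\delta\|v_n\|^2+3\int_De_{v_n,\delta}.
$$

Markov's inequality and (7) prove the claim, on letting $n\to\infty$ and then $\delta\to0$.

For a sequence $\epsilon_n\to0$, let $E_n$ consist of those $u\in E\cap(E-v_n)$ for which $G_n(u)$ and $G_n(u+v_n)$ are at most $\epsilon_nN_n$. If $\epsilon_n\to0$ slowly enough, then $|E\setminus E_n|\to0$. The marginals of $\eta=\eta_{v_n,\theta}$ vanish, so for large $n$, (5) gives

$$
J(\eta)\le2\int s\,d\eta\le2a\int_{E_n}\big[G_n(u)+G_n(u+v_n)\big]\,du\le4a|E|\,\epsilon_nN_n .\qquad∎
$$

### A.3 Stripes

To contradict Lemma 2 we use the weights

$$
\theta_{\xi,\vartheta}(u)=\tfrac12\big(1+\cos(\xi\cdot u+\vartheta)\big).
$$

Let $w\ge0$ be integrable. Suppose that $|(\zeta-\xi)\cdot(u-u_0)|\le1$ on its support, for some $u_0$. Parseval's identity in $\vartheta$ and the inequality $\cos1>1/2$ give

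$$
\frac1{2\pi}\int_0^{2\pi}\big|\widehat{\theta_{\xi,\vartheta}w}(\zeta)\big|^2d\vartheta\ \ge\ \frac1{16}|\hat w(\zeta-\xi)|^2\ \ge\ \frac1{64}\Big(\int w\Big)^2. \tag{9}
$$

## B Existence for Rough Costs

*Proof of Theorem 1.* Suppose that a local minimizer $\gamma$ is not Monge. Take $\varphi,y_0,y_1$ from Lemma 1, and put

$$
\Gamma=2c_{\mathcal Y}(y_0,y_1)-c_{\mathcal Y}(y_0,y_0)-c_{\mathcal Y}(y_1,y_1),
$$

so that $h'(0)\Gamma>0$. We use $v=\tau e_1$ and $N=\tau^{1+\alpha}$ along a sequence $\tau\to0$. The constants $c,C$ below depend only on $\varphi,\alpha,h,\Gamma$.

**Step 1: differences of the cost.** Coordinates with $\partial_1\varphi_i\equiv0$ contribute nothing to differences in direction $v$. For any other coordinate, let $r$ denote $\varphi_i(u)-x_i'$ or $\varphi_i(u)-\varphi_i(u')$. Shifting $u$, $u'$ or both by $\pm v$ changes $|r|^\alpha$ by at most $C\tau(\tau+|r|)^{\alpha-1}$. Also,

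$$
\big|\Delta_v|r|^\alpha\big|\le C\tau^2\big[(\tau+|r|)^{\alpha-2}+(\tau+|r|)^{\alpha-1}\big],\qquad \big|\square_v|r|^\alpha\big|\le C\tau^2(\tau+|r|)^{\alpha-2}.
$$

These bounds follow from Hölder continuity when $|r|\le C\tau$, and from Taylor's formula otherwise.

The change of variables $u_1\mapsto r$ has Jacobian bounded above and below. Since $\alpha<1$, the second differences integrate in $u_1$ to at most $C\tau^{1+\alpha}$. Fix $\alpha<\alpha'<\min(1,2\alpha)$. The squared first differences integrate to at most $C\tau^{1+\alpha'}$, because

$$
\tau^2(\tau+|r|)^{2\alpha-2}\le\tau^{1+\alpha'}|r|^{2\alpha-1-\alpha'}.
$$

By Taylor's formula, a second difference of $h(d_\alpha)$ equals $h'(d_\alpha)$ times the same difference of $d_\alpha$, up to an error bounded by $C$ times the squared first differences. In particular,

$$
\sup_{x'\in\mathbb R^p}\int_D\big|\Delta_vc_{\mathcal X}(\varphi(\cdot),x')\big|\le C\tau^{1+\alpha}. \tag{10}
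$$

**Step 2: the upper bound.** Let $\epsilon\in(0,1)$, to be fixed below. Choose the neighborhoods in Lemma 1 so small that $|R+\Gamma|\le\epsilon$ in (6). Then choose $\ell$ so small that $|h'(d_\alpha)-h'(0)|\le\epsilon$ on $E\times E$.

Let $\omega_\delta(y')$ be the supremum of $|c_{\mathcal Y}(y,y')-c_{\mathcal Y}(\tilde y,y')|$ over $y,\tilde y\in K$ at distance at most $\delta$. By (10) and Fubini's theorem,

$$
\int_De_{v,\delta}\le C\tau^{1+\alpha}\int\omega_\delta\,d\nu .
$$

The last integral tends to zero with $\delta$, by dominated convergence. Since $\tau^2=o(\tau^{1+\alpha})$, Lemma 2 applies. It gives sets $E_\tau$ with $|E\setminus E_\tau|\to0$ and

$$
J(\eta_{v,\theta})\le o(\tau^{1+\alpha})\qquad\text{uniformly over }0\le\theta\le1_{E_\tau}. \tag{11}
$$

**Step 3: the lower bound.** By Step 1, $\iint_{E\times E}|\square_vd_\alpha|\le C\ell^{2k-1}\tau^{1+\alpha}$. Therefore (6) yields

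$$
a^{-2}J(\eta_{v,\theta})\ge h'(0)\Gamma\,I(\theta)-C\epsilon\,\ell^{2k-1}\tau^{1+\alpha}-C\tau^{1+\alpha'}, \tag{12}
$$

where $I(\theta)=-\iint\theta(u)\theta(u')\,\square_vd_\alpha(u,u')\,du\,du'$.

The quantity $I(\theta)$ is the double integral of $-d_\alpha$ against the measure $\int\theta(u)(\delta_{u+v}-\delta_u)\,du$, which has total mass zero. By (3), each coordinate of $\varphi$ contributes a nonnegative amount. Keeping only the coordinate equal to $u_1$,

$$
I(\theta)\ge c_\alpha\int|e^{i\omega\tau}-1|^2\,|\hat\theta(\omega e_1)|^2\,|\omega|^{-1-\alpha}\,d\omega .
$$

Take $\theta=1_{E_\tau}\theta_{\xi,\vartheta}$ with $\xi=(\pi/\tau)e_1$, and restrict the integral to $|\omega-\pi/\tau|\le1/\ell$. For small $\tau$ we have $|e^{i\omega\tau}-1|\ge1$ on this interval, and $|E_\tau|\ge\ell^k/4$. By (9), some phase $\vartheta$ gives

$$
I(\theta)\ge c\,\ell^{2k-1}\tau^{1+\alpha}.
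$$

The constants $c,C$ do not depend on $\epsilon$ or $\ell$. Fix $\epsilon$ small enough. Then (12) is at least a fixed positive multiple of $\tau^{1+\alpha}$ as $\tau\to0$, which contradicts (11). ∎

## C The Spectral Characterization

We need a standard localization estimate. Let $m$ be a measure with $m(\mathbb B(\xi,1))\le M$ for all $\xi$. If $w\in L^2$ is Hilbert-valued and supported in a fixed bounded set, then

$$
\int\|\hat w\|^2\,dm\le CM\|w\|_{L^2}^2 . \tag{13}
$$

To see this, write $w=\chi w$ with $\chi\in C_c^\infty$. The Cauchy-Schwarz inequality gives $\|\hat w\|^2\le C\,|\hat\chi|*\|\hat w\|^2$. Integrate against $m$, using $\sup_\zeta\int|\hat\chi(\xi-\zeta)|\,dm(\xi)\le CM$ and Plancherel's theorem.

Optimal couplings exist, so (b) implies (c). We prove the other two implications.

### C.1 Sufficiency: (a) Implies (b)

By (2), $\Delta_v\psi(x)=\int e^{i\zeta\cdot x}\,d\sigma_v(\zeta)$ for the finite measure

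$$
\sigma_v=2\,v^\top Av\,\delta_0+2(1-\cos\zeta\cdot v)\,\sigma .
$$

Put $N(v)=\sup_\xi\sigma_v(\mathbb B(\xi,1))$. For every $\xi$, Fatou's lemma gives

$$
\liminf_{\tau\to0}\ \tau^{-2}\sum_{i=1}^pN(\tau e_i)\ge\int_{\mathbb B(\xi,1)}\|\zeta\|^2\,d\sigma .
$$

Under (a), there are therefore $v_n\to0$ such that $N_n=N(v_n)$ satisfies $\|v_n\|^2=o(N_n)$.

Suppose that an optimal $\gamma$ is not Monge. Apply Lemma 1 with $\varphi$ the identity on a large cube. Choose the neighborhoods so small that

$$
z(u)=\int\Phi\,dZ_u\quad\text{satisfies}\quad\langle z(u),e\rangle\ge c_0>0,
$$

where $e$ is the unit vector along $\Phi(y_0)-\Phi(y_1)$. Take $E$ of diameter at most one.

Let $\rho$ be the density of $\mu$, and put $w(x)=\rho(x)\int(1,\Phi(y))\,\gamma_x(dy)$. This function is bounded and compactly supported. Expanding $c_{\mathcal Y}$ gives

$$
V(\cdot,y)-V(\cdot,\tilde y)=\Big\langle\big(\|\Phi(y)\|^2-\|\Phi(\tilde y)\|^2,\ 2\Phi(\tilde y)-2\Phi(y)\big),\ \psi*w\Big\rangle .
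$$

For any $w'\in L^2(D)$, (13) gives

$$
\Big|\int\big\langle(\Delta_v\psi)*w,\,w'\big\rangle\Big|\le\int\|\hat w\|\,\|\hat w'\|\,d\sigma_v\le CN(v)\|w'\|_{L^2}.
$$

Hence $\|(\Delta_v\psi)*w\|_{L^2(D)}\le CN(v)$. Since $\Phi$ is uniformly continuous, (7) follows. Let $E_n$ be the sets given by Lemma 2.

In (6) we now have $\square_vc_{\mathcal X}(u,u')=-\Delta_v\psi(u-u')$ and $R(u,u')=-2\langle z(u),z(u')\rangle$. Thus

$$
J(\eta_{v_n,\theta})=2a^2\int\|\widehat{\theta z}\|^2\,d\sigma_{v_n}.
$$

Choose $\xi_n$ with $\sigma_{v_n}(\mathbb B(\xi_n,1))\ge N_n/2$, and take $\theta=1_{E_n}\theta_{\xi_n,\vartheta}$. Apply (9) to the nonnegative function $1_{E_n}\langle z,e\rangle$. Some phase gives

$$
J(\eta_{v_n,\theta})\ge a^2c_0^2|E_n|^2N_n/64,
$$

which contradicts Lemma 2. ∎

### C.2 Necessity: (c) Implies (a)

**Lemma 3.** *For every stationary cost, there is a closed ball $X$ whose uniform measure $\mu$ satisfies*

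$$
\|\psi(x-\cdot)-\psi(\tilde x-\cdot)\|_{L^2(\mu)}\ge c\,\|x-\tilde x\|\qquad(x,\tilde x\in X).
$$

*Proof.* Let $n,v$ be unit vectors. Since $\psi(tv)>\psi(0)$ for $t\neq0$, the distribution $\partial_v\psi$ does not vanish on any neighborhood of $0$. Nor does it vanish on the half-space $\{x:n\cdot x>0\}$. Otherwise, by evenness and continuity, $\psi$ would be constant on all lines parallel to $v$.

Consequently $\partial_v\psi\ne0$ on $\mathbb B(rn,r)$ for large $r$. This condition is open in $(n,v)$, and the balls increase with $r$. By compactness, one $r$ works for all $(n,v)$. Let $X=\overline{\mathbb B}(0,r)$. Then $\partial_v\psi\neq0$ on $x-\operatorname{int}X$ for every $x\in X$ and every unit $v$.

If the inequality fails for every $c>0$, there are $x_j\ne\tilde x_j$ along which the left side is $o(\|x_j-\tilde x_j\|)$. Pass to a subsequence with $x_j\to x$, $\tilde x_j\to\tilde x$ and $(x_j-\tilde x_j)/\|x_j-\tilde x_j\|\to v$. Then $\psi(x-\cdot)=\psi(\tilde x-\cdot)$ on $X$, and evaluation at $x$ gives $x=\tilde x$. The difference quotients converge to $\partial_v\psi(x-\cdot)$ as distributions on $\operatorname{int}X$, and to zero in $L^2$. This is a contradiction. ∎

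**Lemma 4.** *Suppose that (a) fails, and let $X,\mu$ be as in Lemma 3. Every probability measure $\mu_1\le2\mu$ satisfies*

$$
-\iint\psi(x-x')\,d(\mu_1-\mu)(x)\,d(\mu_1-\mu)(x')\le C\,W_2^2(\mu_1,\mu),
$$

*where $W_2$ is the quadratic Wasserstein distance.*

*Proof.* We follow Loeper [10]. The displacement interpolation from $\mu$ to $\mu_1$ stays in $X$. Its densities $\rho_t$ obey the bound $2/|X|$ that holds at its endpoints [10, 11]. Let $v_t$ be its velocity, and put $j=\int_0^1\rho_tv_t\,dt$. Then

$$
\mu_1-\mu=-\operatorname{div}j,\qquad\|j\|_{L^2}^2\le\frac2{|X|}W_2^2(\mu_1,\mu).
$$

By (2), the left side of the assertion equals $2(\int j)^\top A(\int j)+\int|\xi\cdot\hat j(\xi)|^2\,d\sigma$. Apply (13) with $m=\|\xi\|^2\sigma$. ∎

**Proposition 1.** *Suppose that (a) fails, and let $X,\mu$ be as in Lemma 3. Let $\nu$ be uniform on $\mathcal Y=X\times\{-1,1\}$. Let $k$ be a real continuous positive definite function with $k(0)=1$, and set*

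$$
c_{\mathcal Y}\big((z,t),(z',t')\big)=\psi(z-z')-\delta\,tt'\,k(z-z').
$$

*For all sufficiently small $\delta>0$, no optimal coupling is Monge.*

*Proof.* Represent a coupling by random variables $(x,z,t)$, and let $(x',z',t')$ be an independent copy. Up to a constant, $J$ equals $\delta G-Q_0/2$, where

$$
Q_0=\mathbb E\big(\psi(x-x')-\psi(z-z')\big)^2,\qquad G=-\mathbb E\,\psi(x-x')\,tt'\,k(z-z').
$$

We show that $G\le CQ_0$.

Given all these variables, draw $\tilde x$ from the conditional law of $x$ given $z$. Then $(\tilde x,z)$ has the law of $(x,z)$. The triangle inequality in $L^2$ and Lemma 3 give

$$
c^2\,\mathbb E\|x-\tilde x\|^2\le\mathbb E\big(\psi(x-x')-\psi(\tilde x-x')\big)^2\le4Q_0 . \tag{14}
$$

The sign $t$ is independent of $(z,\tilde x)$. For a measurable function $|g|\le1$, reweight the probability space by $1+tg(z)\in[0,2]$. The law of $\tilde x$ remains $\mu$, while the law of $x$ becomes some $\mu_g\le2\mu$. Thus $W_2^2(\mu_g,\mu)\le2\,\mathbb E\|x-\tilde x\|^2$. By Lemma 4 and (14),

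$$
-\mathbb E\,\psi(x-x')\,tt'\,g(z)g(z')\le CQ_0 .
$$

By Bochner's theorem, $k(z-z')$ is an average of the functions $\cos(\xi\cdot z)\cos(\xi\cdot z')+\sin(\xi\cdot z)\sin(\xi\cdot z')$. Hence $G\le CQ_0$.

For small $\delta$, every coupling therefore has $\delta G-Q_0/2\le-Q_0/4$. The coupling $x=z$ achieves the value zero. So every optimal coupling has $Q_0=0$, and then $x=\tilde x$ by (14). It follows that $t$ is independent of $x$, and cannot be a function of $x$. ∎

Take $k\equiv1$ and add the constant $\delta$ to the cost. The result, $\psi(z-z')+\frac\delta2|t-t'|^2$, defines a target of negative type. Thus (c) fails whenever (a) fails, which completes the proof of Theorem 2. ∎

*Proof of Corollary 2.* For $\psi(x)=d_\alpha(x,0)$ with $1\le\alpha<2$, the spectral measure lies on the coordinate axes, with density $c_\alpha|\omega|^{-1-\alpha}$. For $\alpha=2$ it is zero. For $\psi(x)=1-e^{-d_\alpha(x,0)}$, it is a product of symmetric stable densities, each bounded by $C(1+|\omega|)^{-2}$. In all these cases (a) fails.

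Label the two copies of $X$ by $t=\pm1$. On their union,

$$
d_\alpha=d_\alpha(z,z')+\tfrac12\epsilon^\alpha(1-tt'),\qquad e^{-d_\alpha}=\tfrac12\big(1+e^{-\epsilon^\alpha}\big)\,e^{-d_\alpha(z,z')}\big(1+tt'\tanh(\epsilon^\alpha/2)\big).
$$

After the harmless changes of cost listed at the start of Section A, both are covered by Proposition 1 for small $\epsilon$. In the first case $k\equiv1$, and in the second $k(x)=e^{-d_\alpha(x,0)}$. Finally, $\mathrm{RGM}=\mathrm{GW}$ here by [9], since the costs are bounded and the measures are non-atomic. A minimizer of (1) would thus give an optimal Monge coupling. ∎

## D Regularity Theory

*Proof of Theorem 3.* It suffices to treat the first coordinate. Write $x=(t,w)$ with $w\in[0,1]^{p-1}$. All constants depend only on $\alpha$ and $q$.

We have $c_{\mathcal Y}(y,y')=\langle\Psi_1(y),\Psi_2(y')\rangle$, where $\Psi_1(y)=(\|y\|^2,-2y,1)$ and $\Psi_2(y)=(1,y,\|y\|^2)$ are Lipschitz on the unit ball. Define

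$$
m(t)=1_{[0,1]}(t)\int\Psi_2(F(t,w))\,dw,\qquad U=|\cdot|^\alpha*m .
$$

Then $V(x,y)$ is $\langle U(t),\Psi_1(y)\rangle$ plus a function of $(w,y)$. By (5) and duality, there is a slack $s\ge0$ with $s(x,F(x))=0$ almost everywhere. Since $U$ is $C$-Lipschitz on $[0,1]$, the slack is $C$-Lipschitz in $t$. For fixed $w,y,y'$,

$$
s((t,w),y)-s((t,w),y')=\langle U(t),\Psi_1(y')-\Psi_1(y)\rangle+\text{const}. \tag{15}
$$

Put $G_\tau(x)=s(x+\tau e_1,F(x))+s(x-\tau e_1,F(x))$. For $\tau=2^{-j}$ with $j\ge4$, take $t\in T_j=[4\tau,1-4\tau]$ and $I=[t,t+\tau]$. We measure the oscillation of $F$, the deviation of $U$ from affine functions, and the slack by

$$
\begin{aligned}
\mathsf o_j(t)&=\tau^{-2}\int\!\!\int_I\!\int_I\|F(t',w)-F(t'',w)\|\,dt'\,dt''\,dw,\\
\mathsf a_j(t)&=\tau^{-1-\alpha}\inf_{L\text{ affine}}\ \sup_{|t'-t|\le4\tau}\|U(t')-L(t')\|,\\
\mathsf s_j(t)&=\tau^{-2-\alpha}\int\!\!\int_IG_\tau(t',w)\,dt'\,dw .
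\end{aligned}
$$

Note that $\mathsf o_j\le2$ and $\mathsf s_j\le C\tau^{-\alpha}$. Fix $r$ with $1/(1+\alpha)<r<1$, and set

$$
O_j=\int_{T_j}\mathsf o_j^{\,r},\qquad A_j=\int_{T_j}\mathsf a_j^{\,r},\qquad S_j=\int_{T_j}\mathsf s_j^{\,r/2}.
$$

We will show that $O_j$ decays exponentially.

### D.1 Slack Controls Oscillation

Abbreviate $F'=F(t',w)$ and $F''=F(t'',w)$. For almost all $w$ and $t',t''\in I$,

$$
s((t'',w),F')\le G_\tau(t',w)+C\tau^{1+\alpha}\mathsf a_j(t)\,\|F'-F''\|. \tag{16}
$$

To prove this, consider $H=s((\cdot,w),F')-s((\cdot,w),F'')$. It satisfies $H(t')\le0$ and $H(t'\pm\tau)\le G_\tau(t',w)$, while $H(t'')$ is the left side of (16). By (15), $H$ is within $C\tau^{1+\alpha}\mathsf a_j(t)\|F'-F''\|$ of an affine function on $[t'-\tau,t'+\tau]$. Interpolating gives (16).

Let $0\le\theta(t',t'',w)\le1$ be symmetric in $t',t''\in I$, and put

$$
\eta=\tau^{-1}\iiint\theta\,\big(\delta_{(t'',w)}-\delta_{(t',w)}\big)\otimes\delta_{F'}\,dt'\,dt''\,dw .
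$$

Then $\gamma+\eta$ is a coupling, where $\gamma=(\mathrm{Id},F)_\#\mu$. By (5) and (16),

$$
J(\eta)\le2\int s\,d\eta\le C\tau^{2+\alpha}(\mathsf s_j+\mathsf a_j\mathsf o_j). \tag{17}
$$

Both the $x$-marginal and the $(w,y)$-marginal of $\eta$ vanish. Let $z$ be the density of the projection of the vector measure $y\,d\eta$ onto the first coordinate. It has integral zero, so (3) gives

$$
J(\eta)=2c_\alpha\int\|\hat z(\omega)\|^2|\omega|^{-1-\alpha}\,d\omega .
$$

Fix $\chi_0\in C_c^\infty(\mathbb R)$ equal to the identity on $[0,1]$, and let $\chi=\chi_0((\cdot-t)/\tau)$. Since $\int|\hat\chi|^2|\omega|^{1+\alpha}\,d\omega=C\tau^{-\alpha}$, the Cauchy-Schwarz inequality gives

$$
J(\eta)\ge c\,\tau^\alpha\Big\|\int z\chi\Big\|^2,\qquad\int z\chi=\frac1{2\tau^2}\iiint\theta\,(t''-t')(F'-F'').
$$

Take $\theta$ to be the indicator that a given coordinate of $(t''-t')(F'-F'')$ has a given sign. For the best of these $2q$ choices,

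$$
\Big\|\int z\chi\Big\|\ge\frac1{4q\tau^2}\iiint|t''-t'|\,\|F'-F''\|\ge c\,\tau\,\mathsf o_j .
$$

For the last inequality, apply the triangle inequality through a third point of $I$ at distance at least $\tau/8$ from $t'$ and $t''$, and average. Such points fill at least half of $I$.

Comparing with (17) gives $\mathsf o_j^2\le C(\mathsf s_j+\mathsf a_j\mathsf o_j)$, hence $\mathsf o_j^2\le C(\mathsf s_j+\mathsf a_j^2)$. Therefore

$$
O_j\le C(S_j+A_j). \tag{18}
$$

### D.2 A Recursion for the Slack

With $v=\tau e_1$, every function $H$ satisfies

$$
\Delta_{2v}H(x)=\Delta_vH(x-v)+2\Delta_vH(x)+\Delta_vH(x+v).
$$

Apply this to $H=s(\cdot,F(x))$ at $x=(t',w)$, and use (15) in the two outer terms. Almost everywhere,

$$
G_\tau(x-v)+2G_\tau(x)+G_\tau(x+v)\le G_{2\tau}(x)+C\sum_\pm\|\Delta_\tau U(t'\pm\tau)\|\,\|F(x\pm v)-F(x)\| .
$$

Let $j\ge6$ and $t\in[20\tau,1-20\tau]$. Integrate over $w$ and $t'\in[t,t+2\tau]$. All values of $F$ involved have first argument in $[t-\tau,t+3\tau]$, so

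$$
\frac{\mathsf s_j(t-\tau)+3\mathsf s_j(t)+3\mathsf s_j(t+\tau)+\mathsf s_j(t+2\tau)}8\le2^{\alpha-1}\mathsf s_{j-1}(t)+C\,\mathsf a_j(t)\,\mathsf o_{j-2}(t-\tau).
$$

Raise this to the power $r/2$, using concavity on the left and subadditivity on the right, and integrate in $t$. The omitted boundary layers contribute at most $C\tau^{1-\alpha r/2}\le C2^{-j/2}$ to $S_j$. With $\lambda=2^{(\alpha-1)r/2}<1$, we obtain

$$
S_j\le\lambda S_{j-1}+C\sqrt{A_jO_{j-2}}+C2^{-j/2}.
$$

By (18) and Young's inequality,

$$
S_j\le\lambda S_{j-1}+\tfrac{1-\lambda}2S_{j-2}+C\big(A_j+A_{j-2}+2^{-j/2}\big).
$$

The first two coefficients sum to less than one. Iterating and using (18) again, we find $\epsilon>0$ such that

$$
O_j\le C\sum_{4\le i\le j}2^{-\epsilon(j-i)}A_i+C2^{-\epsilon j}. \tag{19}
$$

### D.3 Closing the Estimate

Expand $m=m_0\,1_{[0,1]}+\sum_Im_Ih_I$ in Haar functions, with $h_I=\pm1$ on the two halves of the dyadic interval $I$. Put

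$$
H_i=\sum_{|I|=2^{-i}}|I|\,\|m_I\|^r\le C .
$$

We claim that, after decreasing $\epsilon$,

$$
A_j\le C\sum_{i\ge0}2^{-\epsilon|i-j|}H_i+C2^{-\epsilon j}. \tag{20}
$$

Let $W=|\cdot|^\alpha*h_{[0,1]}$. Define $\mathsf a[W,\tau](t)$ like $\mathsf a_j(t)$, with $W$ in place of $U$ and any $\tau>0$. The function $W$ is bounded and satisfies $|W''(t)|\le C|t|^{\alpha-3}$ for $|t|\ge2$. It is also a linear combination of the functions $\operatorname{sgn}(t-b)|t-b|^{1+\alpha}$ with $b\in\{0,\frac12,1\}$. Consequently,

$$
\mathsf a[W,\tau](t)\le C\begin{cases}\tau^{1-\alpha}|t|^{\alpha-3},&|t|\ge10\max(1,\tau),\\ \tau^{-1-\alpha},&\tau\ge1,\ |t|\le10\tau,\\ \tau^{1-\alpha}\sum_b|t-b|^{\alpha-1},&\tau\le1,\ |t|\le10 .\end{cases}
$$

Since $r(1+\alpha)>1$, integration gives $\int_{\mathbb R}\mathsf a[W,\tau]^r\le C\min(\tau,1/\tau)^\epsilon$. Now $\mathsf a_j(t)$ is a seminorm of $U$, and its $r$-th power is subadditive. By scaling, a term $m_Ih_I$ with $|I|=2^{-i}$ contributes at most $C|I|\,\|m_I\|^r2^{-\epsilon|i-j|}$ to $A_j$. The term $m_0\,1_{[0,1]}$ obeys the third bound above and contributes at most $C2^{-\epsilon j}$. This proves (20).

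Burkholder's inequality [4] bounds the weak $L^1$ norm of a martingale's square function by a universal multiple of the martingale's $L^1$ norm. We apply it to each coordinate of $m$. Since $r<1$, every dyadic interval $L$ of length $2^{-j}$ satisfies

$$
\frac1{|L|}\int_L\Big(\sum_{I\subset L}\|m_I\|^21_I\Big)^{r/2}\le C\Big(\frac1{|L|}\int_L\|m-\bar m_L\|\Big)^r,
$$

where $\bar m_L$ is the mean of $m$ on $L$. Apart from boundedly many intervals near the boundary, the right side is at most $C\,\mathsf o_{j-1}(t)^r$ for every $t\in L-|L|$. Sum over $L$, apply Hölder's inequality to $N$ consecutive levels, and use (19) and (20). For all $j\ge0$ and $N\ge1$,

$$
\frac1N\sum_{i=j}^{j+N-1}H_i\le CN^{-r/2}\Big(\sum_{i\geq0}2^{-\epsilon|i-j|}H_i+2^{-\epsilon j}\Big). \tag{21}
$$

For the first few $j$, this uses only the boundedness of $m$.

Put $\kappa=\min(\epsilon/2,1/N)$. For an integer $M\geq0$, let $\omega_j=2^{\kappa(M-|j-M|)}$ and $Z=\sum_i\omega_iH_i$, which is finite. These weights satisfy $\omega_j\le2^{\kappa j}$ and $\omega_i\le2^{\kappa|i-j|}\omega_j$. Multiplying (21) by $\omega_j$ and summing gives

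$$
\tfrac12Z-CN\le CN^{-r/2}(Z+1),
$$

with $C$ independent of $N$ and $M$. Fix $N$ large. Then $Z\le C$ uniformly in $M$, and hence $H_M\le C2^{-\kappa M}$.

By (19) and (20), $O_j\le C2^{-\kappa j}$. Since $\mathsf o_j\le2$, also $\int_{T_j}\mathsf o_j\le C2^{-\kappa j}$. For a shift of size at most $2^{-j-1}$, the integral in Theorem 3 is at most $C(\int_{T_j}\mathsf o_j+2^{-j})$ by the triangle inequality. Choosing $2^{-j}$ comparable to the shift completes the proof. ∎

## E Convergence of Near-Minimizers

*Proof of Theorem 4.* In either setting, let $\lambda_n\to\infty$ and $C_{\lambda_n}(F_n,B_n)\le\mathrm{GW}^2+o(1)$. Put $\gamma_n=(\mathrm{Id},F_n)_\#\mu$ and $\gamma_n'=(B_n,\mathrm{Id})_\#\nu$.

All three discrepancies tend to zero. The Gaussian MMD metrizes weak convergence of probability measures on Euclidean space [18], so $(F_n)_\#\mu\to\nu$ and $(B_n)_\#\nu\to\mu$. Thus both sequences of joint laws are tight. Every subsequence has a further subsequence along which $\gamma_n$ and $\gamma_n'$ converge to a common limit $\gamma\in\Pi(\mu,\nu)$. The first term of $C_{\lambda_n}$ equals

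$$
\iint\big(c_{\mathcal X}(x,x')-c_{\mathcal Y}(y,y')\big)^2\,d\gamma_n(x,y)\,d\gamma_n'(x',y'),
$$

which tends to $Q(\gamma)$ because the costs are bounded and continuous. Hence $\gamma$ is optimal.

(i) Suppose that the assertion fails for some $\epsilon$. Then there is a sequence as above that stays at distance greater than $\epsilon$ from every minimizer of (1). By Corollary 1, the limit $\gamma$ is induced by a minimizer $(F^\star,B^\star)$. For every continuous $\tilde F:\mathbb R^p\to\mathbb R^q$, weak convergence of $\gamma_n$ gives

$$
\int\min(1,\|F_n-\tilde F\|)\,d\mu\longrightarrow\int\min(1,\|F^\star-\tilde F\|)\,d\mu .
$$

By Lusin's theorem, the right side can be made arbitrarily small. So $F_n\to F^\star$ in probability along the subsequence, and likewise $B_n\to B^\star$. This is a contradiction.

(ii) If $F_n\to F$ in probability along a subsequence, then the limit $\gamma=(\mathrm{Id},F)_\#\mu$ is an optimal Monge coupling. This contradicts Corollary 2. ∎
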